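Claude

*Autonomous unpublished manuscript*

Functional Analysis

# The number of variables in convex representations of maximal monotone operators

**Abstract**

A maximal monotone operator on $\mathbb R^n$ can be recovered from a convex function of $2n$ variables, such as its Fitzpatrick or Penot representation. We ask whether functions of fewer variables suffice when their subdifferentials may be combined with skew affine maps by sums, inverses and linear compositions. For $n\geqslant3$ we show that a generic operator, and some smooth ones, cannot be obtained from any finite number of convex functions of $2n-1$ variables. If a single convex function is used, and used once, then for every $n\geqslant2$ a dense open set of operators requires $2n$ variables.

**Résumé**

**Le nombre de variables dans les représentations convexes des opérateurs maximaux monotones.** Pour $n\geqslant3$, un opérateur maximal monotone générique sur $\mathbb R^n$ ne s'obtient pas, par un nombre fini de sommes, d'inversions et de compositions linéaires, à partir d'applications affines antisymétriques et de sous-différentiels de fonctions convexes de $2n-1$ variables. Avec une seule fonction convexe, utilisée une fois, cette conclusion vaut dès que $n\geqslant2$.

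## Version française abrégée

Appelons *formule* une expression finie construite à partir de sous-différentiels et d'applications affines antisymétriques au moyen des opérations $N_1+N_2$, $N^{-1}$ et $A^{\mathrm T}NA$. Soit $\alpha(M)$ le plus petit $m$ tel que $M$ soit donné par une formule dont les fonctions convexes ont au plus $m$ variables. On définit de même $\alpha_1(M)$ en n'autorisant qu'un sous-différentiel. Pour $M$ maximal monotone sur $\mathbb R^n$, la représentation de Penot donne $\alpha(M)\leqslant\alpha_1(M)\leqslant2n$.

**Théorème 0.1.** *Pour $M$ maximal monotone générique sur $\mathbb R^n$, on a $\alpha(M)=\alpha_1(M)=2n$ si $n\geqslant3$, et $3\leqslant\alpha(M)\leqslant\alpha_1(M)=4$ si $n=2$.*

La preuve traduit l'existence d'une formule par une décomposition de $\langle x^*-y^*,x-y\rangle$ en noyaux positifs de petit rang, puis fait appel au théorème de Ramsey.

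## 1. Introduction

The general representations of a maximal monotone operator $M:X\rightrightarrows X^*$ double the number of variables. The saddle functions of Krauss [11] are defined on $X\times X$. The convex functions of Fitzpatrick [8] and Penot [13], and the autoconjugate ones of [3,9,13], are defined on $X\times X^*$. Penot regards this product as the natural setting, in contrast with larger convexifications, and derives the rules for sums and compositions in it. Yet the subdifferentials and saddle operators among his examples are described by functions on $X$ alone, and the calculus rules produce many further operators from these. This raises a question: once the calculus rules are available, is the doubling necessary?

We show that for $3\leqslant\dim X<\infty$ not even one variable can be saved in general, however many convex functions are used (Theorem 2.3). In the plane we obtain the same conclusion for one function; for several functions we leave open whether the answer is 3 or 4.

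The closest negative results that we know concern the single expression $\partial\varphi+S$ with $S$ skew. They belong to the study of Asplund's decomposition [1,4,17], and they give no bound for longer expressions or for auxiliary spaces of larger dimension. Our method is inspired by the factorization theorem for lifts of convex sets [10], and by the combinatorial obstructions to such lifts due to Fawzi [7], Averkov [2] and Saunderson [16]. The main step is to recover, from monotone subsets of $\mathbb R^n\times\mathbb R^n$, a matrix describing faces of a cyclic polytope of the full dimension $2n$.

## 2. A representation of operators by formulas

All spaces are real and finite dimensional, and $n:=\dim X$. An operator on $X$ is identified with its graph in $Z:=X\times X^*$. On every such product we set
$$c(x,x^*):=\langle x^*,x\rangle,\qquad b\big((x,x^*),(y,y^*)\big):=\langle x^*,y\rangle+\langle y^*,x\rangle .$$
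Thus $c(z-z')=c(z)+c(z')-b(z,z')$, and $c$ has signature $(n,n)$ on $Z$. We write $\Gamma(U)$ for the set of closed proper convex functions on $U$. The set $\mathcal M_{\max}(X)$ of maximal monotone operators is endowed with graph convergence, for which it is completely metrizable (see Section 4).

A *formula* is a finite expression built by the operations
$$(N_1,N_2)\mapsto N_1+N_2,\qquad N\mapsto N^{-1},\qquad N\mapsto A^{\mathrm T}NA\quad(A\text{ linear})$$
from two kinds of atoms. A *convex atom* is a subdifferential $\partial\varphi$ with $\varphi\in\Gamma(U)$. A *skew atom* is an affine map $U\to U^*$ with skew linear part. The intermediate spaces are arbitrary, and no qualification condition is imposed.

For integers $J,m\geqslant1$, a formula has *type* $(J,m)$ if it contains at most $J$ convex atoms, counted with repetition, each with $\dim U\leqslant m$. Let $\alpha(M)$ be the least $m$ such that $M$ is given by a formula of type $(J,m)$ for some $J$. Let $\alpha_1(M)$ be the least $m$ for which one can take $J=1$.

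Penot's function $p_M:=(c+\iota_M)^{**}$, where $\iota_M$ is the indicator function of $M$, provides an upper bound.

**Proposition 2.1.** *Let $M\in\mathcal M_{\max}(X)$. Define $S:Z\to Z^*=X^*\times X$ and $A:X^*\to Z^*$ by $S(x,\xi):=\frac12(\xi,-x)$ and $Ax^*:=(x^*,0)$. Then*
$$M=\Big(A^{\mathrm T}\big(\partial(\tfrac12p_M)+S\big)^{-1}A\Big)^{-1}.$$
*In particular $\alpha(M)\leqslant\alpha_1(M)\leqslant2n$.*

**Proof.** A pair $(x,x^*)$ belongs to the right-hand side if and only if $(2x^*-\xi,x)\in\partial p_M(x,\xi)$ for some $\xi$, that is,
$$p_M(x,\xi)+p_M^*(2x^*-\xi,x)=\langle\xi,x\rangle+\langle2x^*-\xi,x\rangle .$$
By [13, Theorem 2.3], both $p_M(x,\xi)$ and $p_M^*(\xi,x)$ are at least $\langle\xi,x\rangle$, with equality exactly when $\xi\in M(x)$. So the condition says that $\xi$ and $2x^*-\xi$ lie in $M(x)$. As $M(x)$ is convex, such a $\xi$ exists if and only if $x^*\in M(x)$. $\square$

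For lower bounds we need a criterion that does not refer to the shape of a formula. An *$m$-kernel* on a nonempty set $E$ is a **nonnegative** function on $E\times E$ of the form
$$B(z,z')=f(z)+g(z')-\langle u^*(z'),u(z)\rangle,\tag{1}$$
where $f,g:E\to\mathbb R$ and $u,u^*:E\to\mathbb R^m$ are arbitrary maps. The transpose of an $m$-kernel is an $m$-kernel. Given $o\in E$, a function $B$ has the form (1) if and only if the matrix
$$B(z,z')-B(z,o)-B(o,z')+B(o,o)\tag{2}$$
has rank at most $m$. In that case (2) equals $-\langle u^*(z')-u^*(o),u(z)-u(o)\rangle$.

A subset of $Z$, or an indexed family of points of $Z$, is *$(J,m)$-split* if it carries $m$-kernels $B_1,\dots,B_J$ such that
$$c(z-z')=\sum_{j=1}^J\big(B_j(z,z')+B_j(z',z)\big).\tag{3}$$
This property passes to subfamilies, and it is preserved by translations and dilations of $Z$. Moreover, *for a finite index set $E$, the $(J,m)$-split families form a closed subset of $Z^E$*. Indeed, (3) bounds the kernels, and the rank condition on (2) is closed.

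**Proposition 2.2.** *For $M\in\mathcal M_{\max}(X)$ the following are equivalent:*

(a) *$M$ is given by a formula of type $(J,m)$;*

(b) *there are $\varphi_1,\dots,\varphi_J\in\Gamma(\mathbb R^m)$ and maps $w_j=(u_j,u_j^*):M\to\partial\varphi_j$ such that*
$$c(z-z')=\sum_{j}c\big(w_j(z)-w_j(z')\big)\qquad\forall z,z'\in M;\tag{4}$$

(c) *$M$ is $(J,m)$-split.*

**Proof.** (a)⇒(b). We prove (4), with one term per convex atom, by induction on the formula; maximality is not used. For a convex atom take the identity map. For a skew atom $c(z-z')=0$. Inversion preserves $c$. For each point $(x,x^*)$ of $N_1+N_2$, choose $x_i^*\in N_i(x)$ with $x^*=x_1^*+x_2^*$. For each point $(x,x^*)$ of $A^{\mathrm T}NA$, choose $y^*\in N(Ax)$ with $x^*=A^{\mathrm T}y^*$. Composing these choices with the maps already constructed gives (4). Finally, add dummy variables and constant maps if necessary. In particular, every formula defines a monotone operator.

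(b)⇒(c). Take $B_j(z,z'):=\varphi_j(u_j(z))+\varphi_j^*(u_j^*(z'))-\langle u_j^*(z'),u_j(z)\rangle$.

(c)⇒(b). Let $B$ be one of the kernels, written as in (1). It vanishes on the diagonal by (3), so $B(z,z')+B(z',z)=c(w(z)-w(z'))$ for $w:=(u,u^*)$. As in Rockafellar's integration of cyclically monotone sets [14], put
$$\varphi(v):=\sup_{z'\in M}\{\langle u^*(z'),v\rangle-g(z')\}.$$
For $v=u(z)$ the expression in braces is $f(z)-B(z,z')$, which is largest at $z'=z$. Hence $\varphi\in\Gamma(\mathbb R^m)$ and $w(z)\in\partial\varphi$.

(b)⇒(a). Translations of a graph are obtained from constant atoms and inversions. So we may assume that $0\in M$ and, after translating the graphs $\partial\varphi_j$, that $w_j(0)=0$. Let $Y:=X\times(\mathbb R^m)^J$, with projections $P_j:Y\to\mathbb R^m$. Let $D\subset Y\times Y^*$ be the linear span of the points
$$\big((x,u_1(z),\dots,u_J(z)),\ (x^*,-u_1^*(z),\dots,-u_J^*(z))\big),\qquad z=(x,x^*)\in M .$$
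By (4) and polarization, $b$ vanishes on $D\times D$.

We use the standard description of such subspaces (compare the Dirac structures of [5,6]). Let $V$ be the projection of $D$ on $Y$. For $(y,y^*)$ and $(v,v^*)$ in $D$, the number $\langle y^*,v\rangle=-\langle v^*,y\rangle$ depends only on $(y,v)$. It therefore equals $\langle Sy,v\rangle$ for some skew linear map $S:Y\to Y^*$. Let $Q:Y\to Y/V$ be the quotient map and $O:(Y/V)^*\to Y/V$ the zero map. Then $Q^{\mathrm T}O^{-1}Q=V\times V^\perp$, so $D\subset S+Q^{\mathrm T}O^{-1}Q$. Put
$$N:=S+Q^{\mathrm T}O^{-1}Q+\sum_jP_j^{\mathrm T}\,\partial\varphi_j\,P_j .$$
For $z=(x,x^*)\in M$ we have $Ax^*:=(x^*,0,\dots,0)\in N(x,u_1(z),\dots,u_J(z))$. Thus $M\subset(A^{\mathrm T}N^{-1}A)^{-1}$. The latter operator is monotone, so equality holds. $\square$

**Example 1.** If $n=1$, every maximal monotone operator is a subdifferential, so $\alpha_1(M)=1$. In any dimension a linear monotone map has $\alpha(M)=1$, since its symmetric part is the gradient of a sum of squares of linear forms.

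**Example 2.** Let $M$ be the maximal monotone operator of a closed proper saddle function on $U\times V$. Exchanging $v$ and $v^*$ preserves $c$ and carries $M$ onto the subdifferential of a partial conjugate [14, Theorem 37.5]. Hence $\alpha_1(M)\leqslant\dim(U\times V)$.

**Example 3.** Let $M=I+G$ on $\mathbb R^n$, where the component $G_l$ is $\lambda_l$-Lipschitz and $\sum_l\lambda_l=1$. Then
$$\langle Mx-My,x-y\rangle=\sum_{l}\big[\lambda_l|x-y|^2+(G_l(x)-G_l(y))(x_l-y_l)\big].$$
Each bracket is nonnegative and is a quadratic form in the increment of $(x,G_l(x))\in\mathbb R^{n+1}$. So half of it is a symmetric $(n+1)$-kernel, and $\alpha(M)\leqslant n+1$.

Thus formulas can save almost half of the variables, even for operators with no symmetry. Our main result shows that this is exceptional.

**Theorem 2.3.**

(a) *If $n\geqslant3$, then $\alpha(M)=2n$ for all $M$ in a residual subset of $\mathcal M_{\max}(X)$.*

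(b) *If $n\geqslant2$, then $\alpha_1(M)=2n$ for all $M$ in a dense open subset of $\mathcal M_{\max}(X)$.*

(c) *If $n=2$, then $\alpha(M)\in\{3,4\}$ for all $M$ in a residual subset of $\mathcal M_{\max}(X)$.*

*In each case the conclusion also holds for some $C^\infty$ diffeomorphism $M:X\to X^*$ such that $\langle DM(x)h,h\rangle>0$ for all $x$ and all $h\neq0$.*

## 3. Finite obstructions

A nonnegative matrix with a single nonzero entry is a $1$-kernel. So every finite monotone set is $(J,1)$-split for large $J$, and our obstructions must depend on $J$.

The following lemma uses Ramsey's theorem in the manner of Averkov [2]. With rank $k$ in place of $2k$, it follows from [16, Lemma 4.4]. We need the factor 2, which comes from the sign argument of Radon's theorem. We write $[d]:=\{1,\dots,d\}$.

**Lemma 3.1.** *For all $k,J\geqslant1$ there is an integer $d$ with the following property. Let $C_1,\dots,C_J$ be nonnegative matrices of rank at most $2k$, with rows indexed by $i\in[d]$ and columns indexed by the $k$-element subsets $\tau$ of $[d]$. Suppose that $C_j(i,\tau)=0$ whenever $i\in\tau$. Then there are $\tau$ and $i\notin\tau$ such that $C_j(i,\tau)=0$ for all $j$.*

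**Proof.** For each $j$ and each set $\{i_1<\dots<i_{2k+1}\}\subset[d]$, choose a nontrivial relation
$$\sum_{q=1}^{2k+1}\lambda_q\,C_j(i_q,\cdot)=0.\tag{5}$$
After a change of sign if necessary, at most $k$ coefficients are negative and at least one is positive. Colour the set by the $J$ sign vectors in $\{-,0,+\}^{2k+1}$ so obtained.

Put $G:=6k+1$ and $L:=(k+1)G$. By Ramsey's theorem, if $d$ is large enough in terms of $k$ and $J$, some $L$-element subset of $[d]$ has all its $(2k+1)$-element subsets of the same colour. Relabel it increasingly as $[L]$, and take $\tau:=\{G,2G,\dots,kG\}$. Fix $j$ and set $\gamma(i):=C_j(i,\tau)$. It suffices to prove that $\gamma(G+1)=0$.

Let $q_1<\dots<q_h$, with $0\leqslant h\leqslant k$, be the negative positions of the $j$th sign vector. Let $p$ be a positive position, and let $e$ be the number of $q_l$ smaller than $p$. Given an integer $i\in[eG+2k+1,\,eG+4k]$, define
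$$i_0:=0,\qquad i_{q_l}:=lG,\qquad i_p:=i,\qquad i_q:=i_{q-1}+1\ \text{ for the other }q .$$
At most $2k$ unit steps occur, so $1\leqslant i_1<\dots<i_{2k+1}\leqslant L$. Evaluate (5) at $\tau$. The terms with negative coefficients vanish and the others are nonnegative, so $\gamma(i)=0$. Hence $\gamma$ vanishes at $2k$ consecutive integers of $[2k+1,L-2k]$.

Now let $i\in[2k+1,L-2k]$, and suppose that $\gamma$ vanishes at the $2k$ integers preceding $i$. Apply (5) to the block of $2k+1$ consecutive integers in which $i$ occupies the last position of nonzero sign. This gives $\gamma(i)=0$. Using the first position of nonzero sign, we can move to the left in the same way. Thus $\gamma$ vanishes on $[2k+1,L-2k]$, which contains $G+1$. $\square$

**Proposition 3.2.** *If $n\geqslant3$, then for every $J$ some finite monotone subset of $Z$ is not $(J,2n-1)$-split.*

**Proof.** Since $c$ has signature $(n,n)$ and $n\geqslant3$, there are linear coordinates $\zeta_0,\dots,\zeta_{2n-1}$ on $Z$ in which
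$$c=\zeta_1^2-\zeta_0\zeta_2+\sum_{l=3}^{2n-2}\varepsilon_l\zeta_l^2+\zeta_{2n-1}^2 .$$
Here $n-3$ of the $\varepsilon_l$ equal $1$, and the other $n-1$ equal $-1$.

Let $d$ be given by Lemma 3.1 for $k=n$ and $2J$ matrices. Put $t_i:=2^i$ for $i\in[d]$. For each $n$-element subset $\tau$ of $[d]$ write
$$P_\tau(t):=\prod_{i\in\tau}(t-t_i)^2=t^{2n}+\sum_{l=0}^{2n-1}a_l(\tau)\,t^l .$$
The coefficients $a_{2n-1}(\tau)=-2\sum_{i\in\tau}2^i$ are pairwise distinct.

*Construction of the sets.* For $R>0$ put $\eta_i:=\sum_{l=3}^{2n-2}\varepsilon_lt_i^{2l}+R^{-2}t_i^{4n-2}$. Writing $a_l$ for $a_l(\tau)$, define
$$\nu_i:=\Big(R,\ Rt_i,\ Rt_i^2+\frac{\eta_i}R,\ t_i^3,\dots,t_i^{2n-2},\ \frac{t_i^{2n-1}}R\Big),$$
$$y_\tau:=\Big(\frac{a_2}R,\ -\frac{a_1}{2R},\ \frac{a_0}R+\frac1{R^2},\ -\frac{\varepsilon_3a_3}2,\dots,-\frac{\varepsilon_{2n-2}a_{2n-2}}2,\ -\frac{Ra_{2n-1}}2\Big).$$
Then $c(\nu_i)=0$. As $R\to\infty$,
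$$c(\nu_i-\nu_{i'})=R^2(t_i-t_{i'})^2+O(1),$$
$$c(y_\tau-y_{\tau'})=\tfrac14R^2\big(a_{2n-1}(\tau)-a_{2n-1}(\tau')\big)^2+O(1),$$
$$\Sigma_R(i,\tau):=t_i^{2n}-b(\nu_i,y_\tau)=P_\tau(t_i)+\frac1R+\frac{a_2\eta_i}{R^2}.$$
Since $\eta_i$ stays bounded, for large $R$ these quantities are positive for all $i\neq i'$, all $\tau\neq\tau'$ and all $(i,\tau)$, respectively. Fix such an $R$.

For $\rho>0$, let $v_i$ be obtained from $\rho\nu_i$ by subtracting $t_i^{2n}/R$ from the coordinate $\zeta_2$. Then $c(v_i)=\rho t_i^{2n}$. Hence, as $\rho\to\infty$,
$$c(v_i-y_\tau)=\rho\,\Sigma_R(i,\tau)+O(1),\qquad c(v_i-v_{i'})=\rho^2c(\nu_i-\nu_{i'})+O(\rho).\tag{6}$$
So the set $F_{R,\rho}$ of all the points $v_i$ and $y_\tau$ is monotone for large $\rho$.

*Passage to the limit.* Suppose that all these monotone sets are $(J,2n-1)$-split. Counting transposes, $c(z-z')$ is then the sum of $2J$ kernels on $F_{R,\rho}$ of the form (1), with $m=2n-1$. Let $B$ be one of them, and fix a subset $\tau_0$. The matrix indexed by $(i,\tau)$ with entries
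$$B(v_i,y_\tau)-B(y_{\tau_0},y_\tau)=f(v_i)-f(y_{\tau_0})-\big\langle u^*(y_\tau),u(v_i)-u(y_{\tau_0})\big\rangle$$
has rank at most $2n$. Moreover,
$$0\leqslant B(v_i,y_\tau)\leqslant c(v_i-y_\tau),\qquad0\leqslant B(y_{\tau_0},y_\tau)\leqslant c(y_{\tau_0}-y_\tau),$$
and the last bound does not depend on $\rho$.

Divide these $2J$ matrices by $\rho$, and let $\rho\to\infty$ along a sequence for which they all converge. By (6), $\Sigma_R$ is a sum of $2J$ nonnegative matrices of rank at most $2n$. Let $R\to\infty$ and extract a subsequence again: the same is true of the matrix $(P_\tau(t_i))$. This matrix vanishes exactly when $i\in\tau$, which contradicts Lemma 3.1. $\square$

This construction uses three positive squares of $c$, so the plane needs a separate argument.

**Proposition 3.3.** *Let $n=2$.*

(a) *For every $J$, some finite monotone subset of $Z$ is not $(J,2)$-split.*

(b) *Some finite monotone subset of $Z$ is not $(1,3)$-split.*

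**Proof.** (a) Write $c=\zeta_1^2-\zeta_0\zeta_2-\zeta_3^2$, and take the origin together with the points $\nu_i:=(1,i,i^2,0)$, $i\in[d]$. We have $c(\nu_i)=0$ and $c(\nu_i-\nu_{i'})=(i-i')^2$, so this set is monotone. The kernels of a $(J,2)$-splitting vanish on the row and the column of the origin. By (2) they have rank at most $2$. Then $((i-i')^2)$ is a sum of $2J$ nonnegative matrices of rank at most $2$. For large $d$ this contradicts Lemma 3.1 with $k=1$.

(b) Call a basis $(e_1,e_1',e_2,e_2')$ of $Z$ a *frame* if $c$ vanishes at its four vectors, $b(e_i,e_i')<0$, and the planes $\operatorname{span}(e_1,e_1')$ and $\operatorname{span}(e_2,e_2')$ are $b$-orthogonal. A frame together with $0$ is a monotone set. Using the dual basis, put $h_i:=e_i^*\wedge e_i'^*$.

*Step 1. Let $K$ be a hyperplane of $Z$ and $\omega$ a 2-form with $\omega|_K\neq0$. Then $\omega|_K$, $h_1|_K$, $h_2|_K$ are linearly independent for some frame.*

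The form $b|_K$ has rank at least 2. So both $b$ and $\omega$ are nondegenerate on a generic plane $\Pi\subset K$. Let $v_1,v_2$ be a $b$-orthogonal basis of $\Pi$. The $b$-orthogonal complement $\Pi^\perp$ has the opposite signature and meets $K$ in a line $\mathbb Rv$. Choose a $b$-orthogonal basis $\bar v_1,\bar v_2$ of $\Pi^\perp$ with $c(\bar v_i)=-c(v_i)$. After a small rotation, circular or hyperbolic, neither vector lies on $\mathbb Rv$.

With suitable signs, $e_i:=v_i+\bar v_i$ and $e_i':=\pm(v_i-\bar v_i)$ form a frame. The forms $h_1$ and $h_2$ vanish on $\Pi$, while $\omega$ does not. Also $h_i(v_l,v)\neq0$ exactly when $i=l$. This proves the independence.

*Step 2. Choice of the set.* Write $K=\ker\ell$. For a given frame, the dependence of the three restrictions amounts to that of $\ell\wedge\omega$, $\ell\wedge h_1$, $\ell\wedge h_2$. This is an algebraic condition on $(\ell,\omega)$. By Hilbert's basis theorem, one finite list of frames therefore suffices in Step 1 for all $(K,\omega)$.

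To the $r$th frame attach a point $z_r$, with $z_1=0$ and $c(z_r-z_s)>0$ for $r\neq s$. Let $F$ consist of the points $z_r$ and $z_r+e$, where $e$ runs through the $r$th frame. After the frames are multiplied by a small positive constant, $F$ is monotone.

*Step 3. The set $F$ is not $(1,3)$-split.* Suppose that it is, with kernel $B$ as in (1). We may assume that $w:=(u,u^*):F\to\mathbb R^6$ satisfies $w(0)=0$. As in the proof of Proposition 2.2, $c(w(z)-w(z'))=c(z-z')$, and so $b(w(z),w(z'))=b(z,z')$.

Let $W$ be the span of $w(F)$. Since $F$ spans $Z$ and $b$ is nondegenerate, $w(z)\mapsto z$ extends to a linear surjection $\pi:W\to Z$ preserving $b$. Its kernel is $b$-orthogonal to $W$, so
$$\dim\ker\pi\leqslant6-\dim W=2-\dim\ker\pi .$$
Thus $\ker\pi=\mathbb R\kappa$, where $\kappa$ may be $0$.

Let $\Omega((u,u^*),(v,v^*)):=\langle v^*,u\rangle-\langle u^*,v\rangle$. This symplectic form on $\mathbb R^6$ vanishes on no subspace of dimension 4. Choose a linear right inverse $\sigma_0$ of $\pi$, and let $\omega:=\sigma_0^*\Omega$ be the pull-back. There is a hyperplane $K$ such that
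$$\Omega(\kappa,\sigma_0K)=0,\qquad\omega|_K\neq0 .$$
Indeed, if $\kappa\neq0$, any hyperplane with the first property has the second, because $\sigma_0K+\mathbb R\kappa$ has dimension 4. If $\kappa=0$, it suffices to note that $\omega\neq0$. Every linear right inverse $\sigma$ of $\pi$ differs from $\sigma_0$ by a map into $\mathbb R\kappa$, so $(\sigma^*\Omega)|_K=\omega|_K$.

Define such a $\sigma$ on the $r$th frame by $\sigma e:=w(z_r+e)-w(z_r)$. Let $e\in\{e_1,e_1'\}$ and $\tilde e\in\{e_2,e_2'\}$. By (3), $B$ vanishes on all pairs taken from $\{z_r,z_r+e,z_r+\tilde e\}$. Using (2) with $o=z_r$, we see that both terms of $\Omega(\sigma e,\sigma\tilde e)$ vanish. Hence $\sigma^*\Omega$ is a linear combination of $h_1$ and $h_2$. So $\omega|_K$, $h_1|_K$, $h_2|_K$ are dependent for every frame of the list, contrary to Step 2. $\square$

## 4. Limits of the calculus rules

Identify $X$ and $X^*$ with Euclidean $\mathbb R^n$, and for a map $\Phi:\mathbb R^n\to\mathbb R^n$ set
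$$z_\Phi(a):=(a+\Phi(a),\,a-\Phi(a)).$$
By Minty's theorem [12], $\Phi\mapsto z_\Phi(\mathbb R^n)$ is a bijection from the nonexpansive maps onto $\mathcal M_{\max}(X)$. Graph convergence corresponds to locally uniform convergence of the maps $\Phi$ [15, Chapter 12].

**Lemma 4.1.** *Suppose that some finite monotone subset of $Z$ is not $(J,m)$-split.*

(a) *There are a $C^\infty$ map $\Psi$ with compact support in the open unit ball and Lipschitz constant less than $1$, and a finite subset $E$ of that ball, such that $z_\Psi(E)$ is not $(J,m)$-split.*

(b) *The operators containing a finite set that is not $(J,m)$-split form a dense open subset $\mathcal O_{J,m}$ of $\mathcal M_{\max}(X)$.*

**Proof.** (a) Extend the given set to a maximal monotone operator, and write the set as $z_\Phi(E)$ with $\Phi$ nonexpansive. Composing with the projection onto a large ball, we may assume that $\Phi$ is bounded. Multiply $\Phi$ by a constant $\theta<1$, then by a cutoff function equal to $1$ on $E$ and with sufficiently small gradient, and mollify. The result $\Psi$ is smooth and compactly supported, with Lipschitz constant less than $1$.

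The values of $\Psi$ on $E$ can be made arbitrarily close to those of $\Phi$. Since split families form a closed set, we can ensure that $z_\Psi(E)$ is not split. Finally, replace $\Psi$ by $\epsilon\Psi(\cdot/\epsilon)$ and $E$ by $\epsilon E$, with $\epsilon>0$ small.

(b) Openness follows from the same closedness property. For density, let $\Phi$ be nonexpansive, let $\pi_\epsilon$ be the projection onto the closed ball of centre $0$ and radius $\epsilon$, and put
$$\Phi_\epsilon(a):=\Phi(a-\pi_\epsilon a)+\epsilon\Psi(a/\epsilon).$$
On the ball this map equals $\Phi(0)+\epsilon\Psi(\cdot/\epsilon)$. Outside the interior of the ball it equals $\Phi\circ(I-\pi_\epsilon)$. Both maps are nonexpansive, and cutting segments at the sphere shows that $\Phi_\epsilon$ is nonexpansive. Moreover $|\Phi_\epsilon-\Phi|\leqslant2\epsilon$, and the set $z_{\Phi_\epsilon}(\epsilon E)=z_\Phi(0)+\epsilon z_\Psi(E)$ is not split. $\square$

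**Proof of Theorem 2.3.** The upper bounds are given by Proposition 2.1. By Proposition 2.2, no member of $\mathcal O_{J,m}$ is given by a formula of type $(J,m)$. In view of Propositions 3.2 and 3.3 and Lemma 4.1, the sets required in (a), (b) and (c) are, respectively,
$$\bigcap_J\mathcal O_{J,2n-1},\qquad\mathcal O_{1,2n-1},\qquad\bigcap_J\mathcal O_{J,2}.$$

For the last assertion, let $\Psi_J$ be the map given by Lemma 4.1(a) for each pair $(J,m)$ occurring in the case considered. Fix a unit vector $e$ and put $\Phi:=\sum_J\Psi_J(\cdot-3Je)$. The supports are disjoint and locally finite. So $\Phi$ is smooth and bounded, with $\|D\Phi\|<1$ at every point. The operator $M:=z_\Phi(\mathbb R^n)$ contains a translate of each of the sets that are not split, so it lies in the corresponding set above.

The maps $I\pm\Phi$ are proper local diffeomorphisms of $\mathbb R^n$, hence diffeomorphisms. So is $M=(I-\Phi)\circ(I+\Phi)^{-1}$. For $x=a+\Phi(a)$ and $h=v+D\Phi(a)v\neq0$ we have
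$$\langle DM(x)h,h\rangle=|v|^2-|D\Phi(a)v|^2>0.\qquad\square$$

Substituting the formulas of Proposition 2.1 and Example 2 for the additional atoms, we obtain the following consequence.

**Corollary 4.2.** *Let $n\geqslant3$. A generic maximal monotone operator on $\mathbb R^n$ cannot be obtained by finitely many sums, inversions and compositions $N\mapsto A^{\mathrm T}NA$ from the following operators taken together: skew affine maps in any finite dimension, the operators of closed proper convex or saddle functions of fewer than $2n$ variables, and arbitrary maximal monotone operators on spaces of dimension less than $n$.*

## References

[1] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, in: Nonlinear Functional Analysis, Proc. Sympos. Pure Math., vol. 18, Amer. Math. Soc., 1970, pp. 1–9.

[2] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, SIAM J. Appl. Algebra Geom. 3 (2019) 128–151.

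[3] H.H. Bauschke, X. Wang, The kernel average for two convex functions and its application to the extension and representation of monotone operators, Trans. Amer. Math. Soc. 361 (2009) 5947–5965.

[4] J.M. Borwein, H. Wiersma, Asplund decomposition of monotone operators, SIAM J. Optim. 18 (2007) 946–960.

[5] M.K. Camlibel, A. van der Schaft, Port-Hamiltonian systems and monotonicity, arXiv:2206.09139.

[6] T.J. Courant, Dirac manifolds, Trans. Amer. Math. Soc. 319 (1990) 631–661.

[7] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, Math. Program. 175 (2019) 109–118.

[8] S. Fitzpatrick, Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

[9] N. Ghoussoub, A variational theory for monotone vector fields, arXiv:0804.0230.

[10] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013) 248–264.

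[11] E. Krauss, A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions, Nonlinear Anal. 9 (1985) 1381–1399.

[12] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[13] J.-P. Penot, A representation of maximal monotone operators by closed convex functions and its impact on calculus rules, C. R. Acad. Sci. Paris, Ser. I 338 (2004) 853–858.

[14] R.T. Rockafellar, Convex Analysis, Princeton Univ. Press, Princeton, 1970.

[15] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[16] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, SIAM J. Optim. 30 (2020) 1033–1047; cited from arXiv:1902.06401.

[17] H. Shugart, Acyclic monotone operators are not closed under addition, arXiv:2604.22570.
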